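# The upper limit in Rosner's multiple outlier test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosner's test requires an upper limit $s$ for the number of outliers. We determine how large this limit may be for a normal sample of size $n$. The test keeps its limiting significance level if and only if $n-s\to\infty$. The mean number of falsely declared outliers has a different, sharp threshold, at $n-s\sim 2\ln n/\ln\ln\ln n$. If $n-s$ is bounded, then with positive limiting probability almost the whole sample is rejected. The last observations retained by the procedure have a universal limiting shape, which is explicit for three points. We also find the limit law of their location. For normal data it is the final position of a point that pursues a time-changed Brownian motion at unit speed.

***Keywords—*** Generalized ESD test; Unknown number of outliers; Significance level; Swamping; Coupling

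## 1 Introduction

Rosner's test [15, 16] is a standard way to look for several outliers in a normal sample. It deletes the observation farthest from the mean, recomputes the mean, and repeats this $s$ times. The user must choose $s$.

Advice on this choice rests on simulation and convention. A recent application suggests $s=0.05n$ [10]. Bagdonavičius and Petkevičius [2] regard the need to fix $s$ as a weakness of the method. Their simulations showed no harm from a generous limit, and they recommended $s=[0.4n]$.

Why stop there? A larger limit can never increase masking. So we ask how long deletion can continue before the test finds outliers in clean data, and what remains if it is carried to the end. The difficulty is that the last few observations are selected by the whole preceding history, and laws of large numbers do not describe them.

We show that $s=[\gamma n]$ is asymptotically harmless for every $\gamma<1$, and we find the exact boundaries for both the level and swamping. To our knowledge, no limit theorem was available even for $s=[0.4n]$.

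Section 2 fixes the notation. Section 3 treats the last retained observations and the choice of $s$. Section 4 gives the limit law of the point at which deletion ends. Related results are surveyed in Section 5, and the proofs are in the Appendix.

## 2 Rosner's method and retained samples

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and set $\mathcal C_n=\{X_1,\dots,X_n\}$. Given the retained sample $\mathcal C_m$ of size $m$, denote its mean by $\bar X_m$ and its variance, with divisor $m-1$, by $S_m^2$. For $m\ge3$ set
$$G_m=\max_{x\in\mathcal C_m}|x-\bar X_m|/S_m .$$
The maximizer is almost surely unique, and deleting it gives $\mathcal C_{m-1}$.

Fix $\alpha\in(0,1)$. Let $t_m$ be the upper $\alpha/(2m)$ point of Student's distribution with $m-2$ degrees of freedom. Rosner's critical values [16] are
$$\lambda_m=\frac{(m-1)t_m}{\sqrt{m(m-2+t_m^2)}} .$$
Outside Section 3.3 we use only the following consequence of the usual expansion of Student quantiles:
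$$\lambda_m=b_m+O(m^{-1/2}),\qquad b_m=\Phi^{-1}\Big(1-\frac{\alpha}{2m}\Big)\sim\sqrt{2\ln m}. \tag{1}$$
It also holds for the variant displayed in [2].

With upper limit $s\le n-2$, the first
$$\hat r=\max\{i\le s:\ G_{n-i+1}>\lambda_{n-i+1}\},\qquad \max\emptyset=0,$$
deleted observations are declared outliers. The smallest sample tested has size
$$k=n-s+1 .$$
For uncontaminated normal data, the *significance level* is $\mathbf P\{\hat r>0\}$, and the *swamping value* in the sense of [2] is $\mathbf E\hat r$.

The *shape* of $\mathcal C_m$ is its class modulo invertible affine maps. It determines $G_3,\dots,G_m$.

## 3 Choice of the upper limit

### 3.1 Preliminary results

The first theorem estimates the probability that a single late test rejects.

**Theorem 3.1.** *Let $f$ be normal and $0<\eta\le 1/10$. There are positive constants $c,C,m_0$ such that, for all $n$ and $m_0\le m\le(1-\eta)n$,*
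$$(c/\lambda_m)^m\le \mathbf P\{G_m>\lambda_m\}\le (C/\lambda_m)^m+Ce^{-cn}.$$

The description of the last observations does not need normality.

**Condition A.** For some $\theta\in\mathbf R$, $\kappa>0$ and $\beta\ge1$:

a) $f$ is nondecreasing on $(-\infty,\theta]$ and nonincreasing on $[\theta,\infty)$;

b) $f(\theta+x)=f(\theta)\{1-\kappa|x|^\beta+o(|x|^\beta)\}$ as $x\to0$.

Set $\delta_n=(nf(\theta)\kappa^2)^{-1/(2\beta+1)}$. All six families considered in [2] satisfy Condition A; see Table 1.

**Table 1.** Constants for the standard densities.

| Distribution | $\beta$ | $\kappa$ | $\delta_n$ |
|---|---|---|---|
| Normal | 2 | 1/2 | $(4\sqrt{2\pi}/n)^{1/5}$ |
| Extreme value, both types of [2] | 2 | 1/2 | $(4e/n)^{1/5}$ |
| Logistic | 2 | 1/4 | $(64/n)^{1/5}$ |
| Laplace | 1 | 1 | $(2/n)^{1/3}$ |
| Cauchy | 2 | 1 | $(\pi/n)^{1/5}$ |

**Theorem 3.2.** *For each $m\ge3$ there is a law $\pi_m$, not depending on $f$, with the following property. Under Condition A, the total variation distance between $\pi_m$ and the conditional law of the shape of $\mathcal C_m$ given $X_{(1)},X_{(n)}$ tends to zero in probability.*

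*If $d_1,d_2$ are the gaps between three points whose shape has law $\pi_3$, then $T=|d_1-d_2|/(d_1+d_2)$ satisfies*
$$\mathbf P\{T\le w\}=\frac{8w}{9-w^2},\qquad 0\le w\le1. \tag{2}$$

**Remark 1.** For three consecutive uniform order statistics with fixed ranks, $T$ is uniform. Thus the deletion rule makes the last two gaps more unequal.

### 3.2 Significance level and swamping value

Set $\ell_n=2\ln n/\ln\ln\ln n$.

**Theorem 3.3.** *Let $f$ be normal and $s=s_n\to\infty$.*

*a) If $k\to\infty$, then $\hat r$ converges in distribution to the Poisson law with mean $\alpha$. The significance level tends to $1-e^{-\alpha}$.*

*b) If $k\ge3$ is fixed, there is $p_k>0$ such that the significance level tends to*
$$1-e^{-\alpha}(1-p_k),$$
*and $\hat r/n$ converges in distribution to the Bernoulli law with parameter $p_k$. Moreover, $\ln p_k=-\frac k2\ln\ln k+O(k)$ as $k\to\infty$.*

*c) The swamping value satisfies*
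$$\mathbf E\hat r\to\alpha\quad\text{if }\ \liminf k/\ell_n>1,\qquad\quad \mathbf E\hat r\to\infty\quad\text{if }\ \limsup k/\ell_n<1 .$$

**Remark 2.** The proof also gives the limiting level $1-e^{-\alpha}$ for bounded $s$. Passing to subsequences, we see that an arbitrary sequence of upper limits has this limiting level exactly when $n-s\to\infty$. For $\alpha=0.05$ it equals $0.0488$.

**Remark 3.** In case a), with probability tending to one, $\hat r$ is the number of observations more than $b_n$ true standard deviations from the true mean. This is an outlier region in the sense of Davies and Gather [5]. In particular, all such upper limits lead asymptotically to the same decision.

### 3.3 Illustrative example

Take $s=n-2$, so that every possible test is made. If $T=\sqrt3\tan\phi$, direct computation gives
$$G_3=\frac2{\sqrt3}\cos\Big(\frac\pi6-\phi\Big),\qquad \lambda_3=\frac2{\sqrt3}\cos\frac{\pi\alpha}6 .$$
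So the last test rejects when $T>\sqrt3\tan(\pi(1-\alpha)/6)$. For $\alpha=0.05$ this bound is $0.9404$, and (2) gives the limiting rejection probability $0.0730$.

Hence about 7.3% of large clean normal samples have all but two observations declared outliers. By Theorem 3.3 b), the limiting significance level exceeds $0.118$.

## 4 Location of the last retained observations

Let $B$ be a standard Brownian motion, and set
$$v(h)=\frac{2h^3}3,\qquad M(x,h)=\int_{-h}^hu\,|x+u|^\beta\,du .$$
Consider 1-Lipschitz functions $\zeta$ on $[0,\infty)$ satisfying
$$\zeta'(h)=\operatorname{sign}\{M(\zeta(h),h)-B(v(h))\},\qquad \limsup_{h\to\infty}\frac{|\zeta(h)|}h<1. \tag{3}$$
The equation is required wherever the expression in braces is nonzero.

**Theorem 4.1.** *a) For $\beta\ge1$, problem (3) almost surely has exactly one solution, and $\zeta(0)$ is non-degenerate. If Condition A holds, $m=m_n\ge2$ and $m/(2nf(\theta)\delta_n)\to h\in[0,\infty)$, then*
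$$(\bar X_m-\theta)/\delta_n\stackrel d\to\zeta(h).$$
*In particular, $(\bar X_2-\theta)/\delta_n\stackrel d\to\zeta(0)$.*

*b) If $\beta=2$, then $\ln\mathbf P\{\zeta(0)>t\}\sim-\frac9{160}t^5$ as $t\to\infty$.*

*c) If $f$ is uniform on $[0,1]$, then $\bar X_2\stackrel d\to\int_0^1\mathbf 1\{B(t^3)>0\}\,dt$.*

**Remark 4.** For $\beta=2$ we have $M(x,h)=2xv(h)$. By time inversion, $B(v(h))/(2v(h))=W(3/(8h^3))$ for another Brownian motion $W$. The equation becomes
$$\zeta'(h)=\operatorname{sign}\{\zeta(h)-W(3/(8h^3))\}.$$
As $h$ decreases from infinity to zero, $\zeta$ pursues at unit speed a Brownian target whose clock runs ever faster.

## 5 Short survey of related results

Rosner [16] and Bagdonavičius and Petkevičius [2] assess the level of the test by simulation. The closest asymptotic theory known to us is that of Johansen and Nielsen. They analyse the Forward Search on subsets of size proportional to $n$ [11], and obtain normal and Poisson limits for false detections by related algorithms [12]. Theorems 3.1–3.3 concern backward deletion and reach subsets of logarithmic and bounded size, where the two transitions occur.

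Grinfeld, Volkov and Wade [9] study the same deletion rule with each deleted point replaced by a fresh one, so that the sample size stays fixed.

Other nested subsamples have been used to estimate a mode [14, 4]. The order $n^{-1/(2\beta+1)}$ is the known minimax rate for that problem [1], and the contribution of Theorem 4.1 is the limit law. A limit law at scale $n^{-1/5}$ for the mode of the log-concave maximum likelihood estimator is given in [3].

Two devices in our proofs are classical. One is exponential tilting of a sample conditioned on its sum (see [7]). The other is following a two-parameter process along an adapted path, as in Walsh [17].

## 6 Conclusion

For uncontaminated normal data, the recommendation $s=[0.4n]$ is asymptotically valid with much room to spare. The level is preserved whenever $n-s$ diverges, and the swamping value is preserved when $n-s\ge(1+\varepsilon)\ell_n$. The upper limit nevertheless cannot be dropped altogether.

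These statements are asymptotic. Since $\ln\ln\ln n$ grows extremely slowly, $\ell_n$ should not be used as a numerical rule for moderate samples.

## Appendix A. Proofs of the theorems

The positive constants $c,C$ may change from line to line. We take $\theta=0$.

### Two lemmas

Let $a_-,a_+$ be the extreme points of $\mathcal C_m$, and call its other points *inner*. Let $\mathcal H_m$ be generated by $a_-,a_+,\bar X_m$ and the sequence of observations deleted before $\mathcal C_m$ is reached.

**Lemma A.1.** *Given $\mathcal H_m$, the inner points, in random order, are distributed as i.i.d. variables with density proportional to $f$ on $(a_-,a_+)$, conditioned on their sum.*

*Proof.* The set $\mathcal C_m$ is a block $X_{(j+1)},\dots,X_{(j+m)}$. Fix $j$. Given the order statistics of ranks at most $j+1$ and at least $j+m$, the remaining points are i.i.d. from the truncated density. Each deletion uses only the current minimum, maximum and mean. So the event that this block is $\mathcal C_m$, and the deletion order on that event, depend on the remaining points only through their sum. ∎

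Set $A_j=\max\{|x|:x\in\mathcal C_j\}$. The point $x$ deleted from $\mathcal C_j$ satisfies
$$|x|\ge|x-\bar X_j|-|\bar X_j|\ge A_j-2|\bar X_j|. \tag{4}$$

We also describe deletion by a continuously shrinking *window*. Start with $[\bar X_n-h,\bar X_n+h]$, with $h$ decreasing from infinity. While $\mathcal C_m$ is current, move inward the end farther from $\bar X_m$, or both ends equally if they are equidistant. The first point of $\mathcal C_m$ met by an end is the one to be deleted. For $m=2$, continue without deletion until the window is $\{\bar X_2\}$.

Write $I(h)$ for the window of half-length $h$ and $\zeta_n(h)$ for its centre. The function $\zeta_n$ is piecewise linear and 1-Lipschitz. Set
$$D(x,h)=\sum_i(X_i-x)\mathbf 1\{|X_i-x|\le h\}.$$
Deleted points can lie in the window only at its ends. Therefore
$$|D(\zeta_n(h),h)|>2h\quad\Longrightarrow\quad \zeta_n'(h-)=-\operatorname{sign}D(\zeta_n(h),h). \tag{5}$$

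**Lemma A.2.** *Under Condition A there is $\rho<1$ such that*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathbf P\{|\zeta_n(h)|\le\rho h\text{ for all }h\ge K\delta_n\}=1 .$$

*Proof.* For $\rho\in[1/2,1]$ set
$$d_\rho(h)=-\frac{\mathbf ED(\rho h,h)}{nh}=h\int_0^1u\{f(\rho h-hu)-f(\rho h+hu)\}\,du .$$
Uniformly in $\rho$, we have $d_\rho(h)\sim\kappa f(0)M(\rho,1)h^{\beta+1}$ as $h\to0$, with $M(\rho,1)\ge c$. Also uniformly, $d_\rho(h)\ge\frac12\mathbf P\{X_1\ge0\}-o(1)$ as $h\to\infty$. Condition A gives $d_1(h)>0$ for every $h>0$. By joint continuity in $(\rho,h)$, every $\rho<1$ close enough to 1 satisfies
$$d_\rho(h)\ge c\min(h,1)^{\beta+1},\qquad h>0 .$$

Let $Y_n(x)$ be the centred number of observations between $0$ and $x$. Integration by parts and the maximal inequality for the empirical process give
$$\mathbf E\sup_{h\le H}\Big|\frac{D(\rho h,h)}h+nd_\rho(h)\Big|^2\le16\,\mathbf E\sup_{|x|\le2H}Y_n(x)^2\le Cn\min(H,1).$$
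Apply Chebyshev's inequality on the dyadic blocks of $[K\delta_n,1]$ and on $[1,\infty)$. Since $n\delta_n^{\beta+1}\to\infty$, for large $n$ we get
$$\mathbf P\{D(\rho h,h)\ge-2h\text{ for some }h\ge K\delta_n\}\le CK^{-(2\beta+1)}+C/n .$$
Outside this event, (5) prevents $\zeta_n$ from crossing the line $x=\rho h$ as $h$ decreases to $K\delta_n$. The line $x=-\rho h$ is treated by reflection. ∎

### Proof of Theorem 3.1

**Step 1: tilting.** Condition on $\mathcal H_N$, with $N$ to be chosen, and put $q=N-2$. Multiplying the truncated density in Lemma A.1 by $e^{tx}$ does not change the conditional law given the sum. Choose $t$ so that the tilted mean equals the average of the inner points. Then change coordinates affinely so that the tilted density $g$ has mean 0 and variance 1.

A log-concave density on $\mathbf R$ with mean 0 and variance 1 is at most 1 everywhere, at least $1/8$ at zero, and at least $1/16$ on $[-1/9,1/9]$ [13, Lemma 5.5 and Theorem 5.14]. This applies to $g$. Since convolution preserves log-concavity, it also gives $1/(8\sqrt q)\le g^{*q}(0)\le1$. The first $q-1$ inner points therefore have density
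$$\frac{g(-x_1-\dots-x_{q-1})}{g^{*q}(0)}\prod_{i<q}g(x_i)\le8\sqrt q\prod_{i<q}g(x_i). \tag{6}$$

**Step 2: lower bound.** Take $N=m$ and $\varepsilon=1/(2\lambda_m)\le1/9$. The set $\{x\in[-\varepsilon,\varepsilon]^{q-1}:|\sum x_i|\le\varepsilon\}$ has volume at least $\varepsilon^{q-1}$: give each coordinate the sign opposite to the preceding partial sum. By the left side of (6), all inner points lie in $[-\varepsilon,\varepsilon]$ with probability at least $16^{-q}\varepsilon^{q-1}\ge(c/\lambda_m)^m$.

As $g$ has variance 1, we have $A_m\ge1$. On the event just described, $|\bar X_m|\le A_m/m$ and $(m-1)S_m^2\le2A_m^2+m\varepsilon^2$. Since $\lambda_m^2=o(m)$, for large $m$ this gives
$$G_m^2\ge\frac{(m-1)(1-1/m)^2}{2+m/(4\lambda_m^2)}>\lambda_m^2 .$$

**Step 3: confinement.** For the upper bound take $N=\min(m^2,n)$, so that $m\le(1-\eta)N$. By (6), at the cost of a factor $8\sqrt N$ we may treat $N-3$ points of $\mathcal C_N$ as i.i.d. from $g$. Call them *free*. The events bounded below involve only these points, and the other three may be placed arbitrarily in the support of $g$.

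Set $K=\sqrt{2/\eta}$. By the inequalities of Chebyshev and Hoeffding, except with probability $Ce^{-cN}$, at most $\eta N-4$ free points lie outside $[-K,K]$. Then fewer than $\eta N$ points of $\mathcal C_N$ do.

In that case $A_m\le5K$. Otherwise, in each of the first $\lceil\eta N\rceil$ deletions from $\mathcal C_N$ we would have $A_j>5K$ and $|\bar X_j|\le K+A_j/5$. By (4), each of the deleted points would have modulus at least $3A_j/5-2K>K$, a contradiction.

**Step 4: a volume bound.** Let $V=[-5K,5K]\cap\operatorname{supp}g$. On its support, $\ln g$ is a quadratic polynomial. It is bounded by $\ln16$ in modulus on $[-1/9,1/9]$, so its coefficients are bounded by absolute constants. Hence $\sup_Vg\le C\inf_Vg$.

Let $y_1<\dots<y_p$ be the free points in $V$, and let $y_0,y_{p+1}$ be the ends of $V$. If $\mathcal C_m\subset V$, its free points are $y_{i+1},\dots,y_{i+l}$ for some $i$ and some $l\in[m-3,m]$. Moreover, $\mathcal C_m\subset[y_i,y_{i+l+1}]$. Let $L$ be the length of this interval. If $G_m>\lambda_m$, then $S_m<L/\lambda_m$. So $(y_{i+1},\dots,y_{i+l})$ lies within distance $L\sqrt m/\lambda_m$ of the diagonal of $\mathbf R^l$.

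Fix $i,l$ and condition on $p,y_i,y_{i+l+1}$. These $l$ points are then an ordered i.i.d. sample with density at most $C/L$. The region just described lies in a cylinder of height $L\sqrt l$ and radius $L\sqrt m/\lambda_m$. The unit ball of $\mathbf R^d$ has volume at most $(2\pi e/d)^{d/2}$, so the region has probability at most $C^m\lambda_m^{4-m}$.

There are at most $4N$ pairs $(i,l)$. Thus
$$\mathbf P\{G_m>\lambda_m\}\le8\sqrt N\,\big(4NC^m\lambda_m^{4-m}+Ce^{-cN}\big).$$
Since $N=\min(m^2,n)$, the upper bound follows. ∎

### Proof of Theorem 3.2

Steps 1–3 show that, for uniform data, the procedure forgets its initial state.

**Step 1: a Markov chain.** Scale a retained sample with $q$ inner points to $[0,1]$, and let $\sigma$ be the sum of those points. Reflect so that $y=q/2-\sigma\ge0$. The point 1 is deleted next. By Lemma A.1, $y$ determines the conditional law of the shape.

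If $U$ is the largest inner point, the new inner sum after rescaling is $\sigma'=\sigma/U-1$. Let $f_j$ be the density of a sum of $j$ uniform variables on $[0,1]$. For unconditioned uniform points, $U$ and $\sigma'$ are independent with densities $qu^{q-1}$ and $f_{q-1}$. So $(\sigma,\sigma')$ has density
$$q\sigma^{q-1}(1+\sigma')^{-q}f_{q-1}(\sigma')\,\mathbf 1\{0<\sigma<1+\sigma'\}.$$
Put $z=(q-1)/2-\sigma'$. Given $y$, the density of $z$ is therefore proportional to
$$w_q(z)\,\mathbf 1\{z<y+\tfrac12\},\qquad w_q(z)=\Big(1-\frac{2z}{q+1}\Big)^{-q}\frac{f_{q-1}(\frac{q-1}2-z)}{f_{q-1}(\frac{q-1}2)}. \tag{7}$$
The next state is $|z|$. We call this transition *step $q$*, and say that the chain *turns* if $z<0$.

Set $F_q(x)=\int_{-\infty}^xw_q$. The last ratio in (7) is at most 1. By the local limit theorem, it tends to 1 uniformly on $[0,1/2]$. Integrating the first factor, we find a constant $q_0$ such that, for $q\ge q_0$,
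$$F_q(\tfrac12)-F_q(0)\ge c,\qquad F_q(x)\le C\Big(1-\frac{2x}{q+1}\Big)^{1-q}\le Ce^{2x}\quad(|x|\le2\sqrt q). \tag{8}$$

**Step 2: the chain turns.** Given $l$ and $\varepsilon>0$, we claim that for some $q>l$ a turn occurs in steps $q,\dots,l+1$ with probability at least $1-\varepsilon$, whatever the initial state.

Until its first turn, the chain agrees with the signed chain that always deletes the right end. The kernel (7) of the signed chain is stochastically increasing in $y$. A turn is therefore least likely when the restriction in (7) is initially void, that is, when $\sigma<1$.

In that case the inner points are proportional to $q$ i.i.d. exponential variables. As $q\to\infty$, the signed states with $j=1,2,\dots$ inner points converge in finite-dimensional distributions to
$$L_j=\sum_{i\le j}\Big(\frac12-\frac{\Gamma_i}{\Gamma_{j+1}}\Big),\qquad\Gamma_i=E_1+\dots+E_i,$$
where the $E_i$ are i.i.d. standard exponential.

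Each $L_j$ is distributed as a centred sum of $j$ uniform variables. By the central limit theorem, the event $\{\liminf L_j/\sqrt j\le-1\}$ has positive probability. Changing finitely many $E_i$ changes $L_j$ by $O(1)$, so Kolmogorov's zero-one law gives this event probability one. Choose $l'$ such that $\mathbf P\{\min_{l\le j\le l'}L_j<0\}>1-\varepsilon$, and then take $q$ large. This proves the claim.

**Step 3: coupling.** Consider two copies of the chain in states $y>\tilde y$, and call the one in the larger state the *leader*. Draw $z$ for the leader. If $z<\tilde y+1/2$, give the same value to the other copy, and let the two copies move together from then on. Otherwise draw $\tilde z$ independently from its own law. By (7), both marginals are correct. A turn of the leader always causes a merger.

Suppose that there is no merger at step $q>q_0$. Then $z>\tilde z$ and $z>0$, so the lead changes only if $\tilde z<-z$. Given $z$ and the past, this has probability at most
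$$\frac{F_q(-z)}{F_q(1/2)}\le Ce^{-2\min(z,\sqrt q)}.$$
On the other hand, for $z\le\sqrt q$, the probability that the lead is kept and the copies merge at the next step is at least
$$\Big(1-\frac{F_q(0)}{F_q(1/2)}\Big)\frac{F_{q-1}(1/2)}{F_{q-1}(z+1/2)}\ge ce^{-2z},$$
by (8). Consequently
$$\mathbf P\{\text{lead changes at step }q\}\le C\,\mathbf P\{\text{merger occurs at step }q-1\}+Ce^{-2\sqrt q}.$$
There is at most one merger. So the expected number of lead changes in steps $q>q_0$ is bounded by an absolute constant $C_0$.

Use Step 2 to choose $r$ disjoint blocks of consecutive steps, all above $\max(q_0,m)$, in each of which a given copy turns with probability at least $1-r^{-2}$. If both copies turn in a block without merging, neither was the leader at its own turn, so the lead changes in that block. For any two states above all the blocks, the probability of no merger by the end of the last block is thus at most $(2+C_0)/r$.

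It follows that the set of possible laws of the shape of $\mathcal C_m$, over all states with $q$ inner points, has total variation diameter tending to zero as $q\to\infty$. The laws arising from a larger $q$ are mixtures of those arising from a smaller one. Hence they converge, uniformly in the initial state, to a law $\pi_m$.

At step $q=2$ the restriction in (7) is void for every $y\ge0$. So $\sigma'$ has density $2(1+x)^{-2}$ on $(0,1)$. Since $T=|2\sigma'-1|$, integration gives (2).

**Step 4: general densities.** Fix $N$. By Lemma A.2, with probability close to one, $I(K\delta_n)$ lies in $[-2K\delta_n,2K\delta_n]$ and contains $\{|x|\le(1-\rho)K\delta_n\}$. As $n\delta_n\to\infty$, this window contains $\mathcal C_N$ with probability close to one. Thus $A_N\to0$ in probability.

By Lemma A.1 and continuity of $f$ at zero, the conditional law of the inner points of $\mathcal C_N$ given $\mathcal H_N$ is within $o_P(1)$, in total variation, of the uniform law with the same ends and sum. Both $X_{(1)}$ and $X_{(n)}$ are $\mathcal H_N$-measurable. Let $n\to\infty$ and then $N\to\infty$, using Step 3. ∎

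### Proof of Theorem 3.3

We may take $f$ standard normal. Write $Q(x)=\#\{i:|X_i|>x\}$, and let $|X|_{(1)}\le\dots\le|X|_{(n)}$ be the ordered moduli.

**Step 1: the early tests.** Choose $K\ge1$ with $\mathbf E[X_1^2;|X_1|>K]\le1/100$, and set $\eta=1/(100K^2)$. Let $\Omega_n$ be the event on which
$$\Big|\sum X_i\Big|\le n^{2/3},\qquad\Big|\sum X_i^2-n\Big|\le n^{2/3},\qquad|X|_{(n)}\le3\sqrt{\ln n},$$
$$Q\big(\sqrt{(4/3)\ln n}\big)<n^{1/3},\qquad\sum X_i^2\mathbf 1\{|X_i|>K\}\le n/50 .$$
Chernoff bounds give $\mathbf P(\Omega_n^c)=o(1/n)$. We work on $\Omega_n$ with $n$ large.

Any set of at most $\eta n$ observations has sum of squares at most $0.03n$. By the Cauchy–Schwarz inequality, its sum of moduli is at most $0.02n$. Hence $|\bar X_m|\le0.1$ and $S_m\ge0.9$ for all $m>(1-\eta)n$. Also, (4) implies
$$|X|_{(m)}\le A_m\le|X|_{(m)}+2\max_{j\ge m}|\bar X_j| .$$

If $(1-\eta)n<m\le n-n^{1/3}$, these bounds and (1) give
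$$G_m\le\big(\sqrt{(4/3)\ln n}+0.3\big)/0.9<\lambda_m .$$
If $m>n-n^{1/3}$, then $\bar X_m$ and $S_m-1$ are $O(n^{-1/3})$. So, uniformly in these $m$,
$$G_m-\lambda_m=|X|_{(m)}-b_n+O(n^{-1/4}).$$

Let $\hat r_0$ be the number of declared outliers when only tests with $m>(1-\eta)n$ are counted. On $\Omega_n$ we have shown that
$$\min\{s,Q(b_n+n^{-1/5})\}\le\hat r_0\le\min\{s,Q(b_n-n^{-1/5})\}.$$
Both expectations $\mathbf EQ(b_n\pm n^{-1/5})$ tend to $\alpha$. Therefore
$$\mathbf E\,|\hat r_0-\min\{s,Q(b_n)\}|\to0, \tag{9}$$
where $Q(b_n)$ is binomial with parameters $n$ and $\alpha/n$.

**Step 2: the late tests.** By Theorem 3.1 and (1), for large $l$,
$$\mathbf P\{G_m>\lambda_m\text{ for some }l\le m\le(1-\eta)n\}\le e^{-\frac l2\ln\ln l+O(l)}+Cne^{-cn}. \tag{10}$$
With $l=k$ this bounds $\mathbf P\{\hat r\ne\hat r_0\}$. Together with (9), it proves a).

If $k\ge(1+\varepsilon)\ell_n$, the bound is $o(1/n)$, and hence $\mathbf E\hat r\to\alpha$. If $k\le(1-\varepsilon)\ell_n$, the test with $m=\lceil(1-\varepsilon)\ell_n\rceil$ is made. Theorem 3.1 then gives
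$$\mathbf E\hat r\ge(n-m)(c/\lambda_m)^m=n^{\varepsilon+o(1)}.$$
This proves c).

**Step 3: fixed $k$.** For fixed $l\geq k$, the event $\mathcal B_l=\{G_m>\lambda_m\text{ for some }k\le m\le l\}$ is determined by the shape of $\mathcal C_l$. By Theorem 3.2, its probability has a limit $p_{k,l}$, and it is asymptotically independent of $\{Q(b_n)=0\}$. Let $p_k$ be the increasing limit of $p_{k,l}$ as $l\to\infty$.

On $\mathcal B_l$ we have $\hat r>n-l$. Off $\mathcal B_l$ we have $\hat r=\hat r_0$, except on the event in (10). Letting $n\to\infty$ and then $l\to\infty$ gives both limits in b).

The lower bound of Theorem 3.1 at $m=\max(k,m_0)$ shows that $p_k>0$. The same bound and (10) give the expansion of $\ln p_k$. ∎

### Proof of Theorem 4.1

**Step 1: uniqueness.** The function $M(x,h)$ is odd and nondecreasing in $x$. For each $\varepsilon>0$, $M(\varepsilon,h)$ has order $h^{\beta+1}$ as $h\to\infty$, so almost surely it eventually exceeds $|B(v(h))|$. If a solution had $|\zeta(h)|\ge\varepsilon$ in this range, it would move away from zero at unit speed forever, contrary to (3). So every solution tends to zero at infinity.

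Let $\zeta_1,\zeta_2$ be solutions, and set $e_i=M(\zeta_i(h),h)-B(v(h))$. Where $\zeta_1>\zeta_2$ we have $e_1\ge e_2$. Hence $\zeta_1'\ge\zeta_2'$ almost everywhere on this set, unless $e_1=e_2=0$.

For $\beta>1$ this exception is impossible, because $M$ is strictly increasing in $x$. For $\beta=1$ we have $\partial_xM=(h^2-x^2)_+$, and the exception forces $B(v(h))=\pm v(h)$. Almost surely, this holds only on a Lebesgue null set.

So $(\zeta_1-\zeta_2)_+$ is nondecreasing and vanishes at infinity. By symmetry, $\zeta_1=\zeta_2$.

**Step 2: subsequential limits.** Divide all observations and lengths by $\delta_n$, keeping the notation $D,I,\zeta_n$. With $\Lambda=nf(0)\delta_n$, the rescaled sample has intensity
$$\Lambda-\sqrt\Lambda\,(|u|^\beta+o(1))$$
uniformly on bounded sets. Its centred counting process, divided by $\sqrt\Lambda$, converges locally uniformly in distribution to a two-sided Brownian motion $W_0$. Integration by parts gives, in the same sense,
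$$Z_n(x,h):=\Lambda^{-1/2}D(x,h)+M(x,h)\ \stackrel d\to\ Z(x,h):=\int_{x-h}^{x+h}(u-x)\,dW_0(u).$$
The field $Z$ is continuous.

By Lemma A.2, the 1-Lipschitz functions $\zeta_n$ are tight. Let $(Z,\zeta)$ be a subsequential joint limit. By (5) and Lemma A.2, $\zeta$ satisfies (3) with $Z(\zeta(h),h)$ in place of $B(v(h))$. We must identify the law of this process, although $\zeta$ depends on $Z$.

**Step 3: one increment.** For $J=[x-h,x+h]$ set $\xi_n(J)=Z_n(x,h)/v(h)$. Let $\mathcal F(J)$ be generated by the observations outside $J$ and the sum of all observations. Fix $J'=[x'-h',x'+h']\subset J$, and put $\Delta=\xi_n(J')-\xi_n(J)$. We claim that
$$\mathbf E[e^{it\Delta}\mid\mathcal F(J)]\to\psi:=\exp\Big\{-\frac{t^2}2\Big(\frac1{v(h')}-\frac1{v(h)}\Big)\Big\}\quad\text{in }L^1. \tag{11}$$

Condition on the observations outside $J$. The $q=2h\Lambda(1+o_P(1))$ observations in $J$ are i.i.d., and their density tends uniformly to the uniform one. The conditional means of $\Delta$ and $\xi_n(J)$ tend to zero. Since
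$$\int_{J'}(u-x')(u-x)\,du=v(h'),$$
the central limit theorem shows that $(\Delta,\xi_n(J))$ converges to a pair of independent normal variables. The first has characteristic function $\psi$.

To obtain (11), we need $\mathbf E[(e^{it\Delta}-\psi)\varphi_n(\xi_n(J))]\to0$ for all Borel functions $|\varphi_n|\le1$. Split both centred sums into their first $[\varepsilon q]$ terms and the rest. Omitting the first part of $\Delta$ costs $O(\sqrt\varepsilon)$.

The first part of $\xi_n(J)$ converges in total variation to a normal law. This is the local limit theorem [8, XV.5], whose proof is uniform over uniformly bounded densities on a fixed bounded interval. We may therefore replace $\varphi_n$ by its convolution with that normal density, evaluated at the second part. These convolutions are uniformly bounded and uniformly Lipschitz. Weak convergence now bounds the upper limit of the modulus of the expectation by $O(\sqrt\varepsilon)$. Letting $\varepsilon\to0$ proves (11).

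**Step 4: increments along the path.** Fix $H>0$ and a grid $\varepsilon\mathbf Z$ with $H/\varepsilon$ a large integer. Let $J_0$ be the leftmost grid interval of half-length $H-\varepsilon$ in the interior of $I(H)$. Given $J_j$, follow the window until it first shares an end with $J_j$. Remove from $J_j$ the cell at that end, taking the left one in a tie, to obtain $J_{j+1}$.

The half-lengths $h_j=H-\varepsilon-j\varepsilon/2$ are deterministic. The gaps between the window and the current grid interval never exceed $2\varepsilon$. So the centre of $J_j$ is within $4\varepsilon$ of $\zeta_n(h_j)$.

Until the window reaches a fixed interval $J$, its motion is determined by $\mathcal F(J)$. Consider the event that $J_0,\dots,J_{j+1}$ take prescribed values, with $J_j=J$. This event belongs to $\mathcal F(J)$, and on it the earlier values of $\xi_n$ are $\mathcal F(J)$-measurable. By tightness, only finitely many prescribed sequences need be considered. Induction with (11) shows that the increments $\xi_n(J_{j+1})-\xi_n(J_j)$ converge jointly to independent centred normal variables with variances $1/v(h_{j+1})-1/v(h_j)$.

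Let $\varepsilon\to0$. By continuity of $Z$, the process $\xi(h)=Z(\zeta(h),h)/v(h)$ has Brownian increments in the time $1/v(h)$. Moreover, $\xi(H)\to0$ in probability as $H\to\infty$, since Brownian scaling gives $\sup_{|x|\le H}|Z(x,H)|=O_P(H^{3/2})$. By time inversion, $Z(\zeta(h),h)=B(v(h))$ for a standard Brownian motion $B$.

This proves existence in (3). By Step 1, all subsequential limits have the same law, so $\zeta_n\stackrel d\to\zeta$.

A window of bounded half-length $h'$ contains $2h'\Lambda+o_P(\Lambda)$ observations. So $\mathcal C_m$ becomes current at half-length $h+o_P(1)$. If $h>0$, its mean differs from the centre of the window by $O_P(\Lambda^{-1/2})$. If $h=0$, the difference is at most the half-length. The convergence in a) follows.

**Step 5: non-degeneracy and the tail.** Suppose that $B(v(h))>M(t-h,h)$ for all $h\ge h_0$. If $\zeta(h)<t-h$ at such an $h$, then $\zeta'=-1$ from there on, contrary to (3). Hence
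$$B(v(h))>M(t-h,h)\ \text{ for all }h\ge h_0\quad\Longrightarrow\quad\zeta(0)\ge t-2h_0. \tag{12}$$
For $h_0>0$ the left side has positive probability, because $M(t-h,h)\le-cv(h)$ for large $h$. So $\zeta(0)$ has unbounded support, which completes a).

Let $\beta=2$ and $\tau(h)=3/(8h^3)$, and use $W$ from Remark 4. The same comparison gives $\zeta(h)\le\max_{\tau\le\tau(h)}W(\tau)$. Since $\zeta(h)\ge\zeta(0)-h$, we obtain
$$\zeta(0)>t\quad\Longrightarrow\quad\max_{\tau\le\tau(th)}W(\tau)\ge t(1-h)\ \text{ for all }h\ge\varepsilon .$$
Conversely, by (12), if $W(\tau(th))>t(1-h)$ for all $h\ge\varepsilon$, then $\zeta(0)\ge t(1-2\varepsilon)$.

The process $W(t^{-3}\,\cdot)/t$ has the law of $t^{-5/2}W$. By Schilder's theorem [6, Theorem 5.2.3], it satisfies the large deviation principle on $C[0,\tau(\varepsilon)]$ with speed $t^5$ and rate $\frac12\int\dot\varphi^2$, where $\varphi(0)=0$. The two events above correspond to a closed and an open set, respectively.

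Passing to the running maximum does not increase the rate. So the infimum over the closed set is the least rate subject to $\varphi(\tau(h))\ge1-h$ for all $h\ge\varepsilon$. This obstacle is increasing and concave in $\tau$. For $\varepsilon<3/4$, let $\varphi_0$ follow its tangent from the origin up to $\tau(3/4)=8/9$, and the obstacle itself afterwards. Integration by parts gives $\int\dot\varphi_0(\dot\varphi-\dot\varphi_0)\ge0$ for every admissible $\varphi$, so $\varphi_0$ is optimal. Its rate is
$$\frac{(1/4)^2}{2\cdot 8/9}+\frac49\int_\varepsilon^{3/4}h^4\,dh=\frac9{160}-\frac{4\varepsilon^5}{45}.$$
The open set contains $a\varphi_0$ for every $a>1$, so it has the same infimum. Letting $\varepsilon\to0$ proves b).

**Step 6: uniform data.** Start the window at $[0,1]$, which does not affect the deletion order, and do not rescale. Steps 2–4 apply with $\Lambda=n$, $M=0$ and $J_0=[0,1]$. The Brownian bridge produces the same field $Z$, because $\int_{x-h}^{x+h}(u-x)\,du=0$. The variable $\xi_n(J_0)$ is asymptotically $N(0,1/v(1/2))$ and now starts the induction.

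Thus $\zeta(1/2)=1/2$ and $\zeta'(h)=-\operatorname{sign}B(v(h))$ almost everywhere. Therefore
$$\zeta(0)=\frac12+\int_0^{1/2}\operatorname{sign}B(v(h))\,dh=\int_0^1\mathbf 1\{B(t^3/12)>0\}\,dt ,$$
and Brownian scaling gives c). ∎
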